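\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}

\title{A criterion for the efficiency of Fisher's one-step estimator started from a moment estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\it Abstract:}
One step of Fisher's scoring method is applied, without discretization or sample splitting, to a $\sqrt n$-consistent estimator that is a function of a sum $S_n=\sum u(X_i)$ of independent identically distributed terms with finite positive variance. We find all laws of $u(X_1)$ for which the result is efficient in every regular model, that is, in every model with densities continuously differentiable in the parameter and with continuous nonsingular Fisher information. Either some $S_n$ must have an absolutely continuous component, or $u(X_1)$ must be discrete with $\max_x\Pb(S_n=x)=O(\max_x\Pb(S_{2n}=x))$. The main part of the result is necessity. For every other law we construct a regular model in which the step destroys $\sqrt n$-consistency. If that law is not discrete, the one-step estimator can be made to diverge in probability at every parameter value. The criterion is extended to vector-valued $u$.

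\section{Introduction}

{\bf 1.1.} Suppose that $X_1,\ldots,X_n$ are independent observations with a common density $f(\theta,x)$, and that a preliminary estimator $\theta_n^*$ of $\theta$ is given. Write $\ell(t,x)=\nabla_t f(t,x)/f(t,x)$ for the score and $I(t)$ for the Fisher information. {\it Fisher's estimator} is
\begin{equation}\label{fisher}
\theta_n^{**}=\theta_n^*+\frac1n I(\theta_n^*)^{-1}\sum_{i=1}^n\ell(\theta_n^*,X_i).
\end{equation}
We call it {\it efficient} at $\theta$ if it is defined with probability tending to one and
\begin{equation}\label{eff}
\sqrt n(\theta_n^{**}-\theta)=I(\theta)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\ell(\theta,X_i)+o_p(1).
\end{equation}
The traditional choice of $\theta_n^*$ is a moment estimator, which is a function of a sum $S_n=u(X_1)+\ldots+u(X_n)$.

Linke \cite{L15} proved asymptotic normality for a wide class of one-step $M$-estimators, which contains (\ref{fisher}) and allows nonidentically distributed observations. When applied to (\ref{fisher}), Theorem 4 of \cite{L15} requires a derivative of the score in $t$ and a bound on the expected oscillation of that derivative. Section 3.3 of \cite{L15} shows that some smoothness can be given up when $\theta_n^*$ is built from sums of independent variables: a nonrandom factor of the estimating function then needs only a suitable H\"older condition.

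We ask how far this exchange can go. Formula (\ref{fisher}) involves only first derivatives of $f$. Does the additive structure of a moment estimator make all further smoothness unnecessary?

The answer depends on the law $\mu$ of $u(X_1)$. For real $u$ with finite positive variance, it is affirmative in exactly two cases: some convolution power of $\mu$ has an absolutely continuous component, or $\mu$ is discrete and the largest atom of $S_n$ decreases by at most a bounded factor when $n$ is doubled. For every other $\mu$ we construct a regular model in which $S_n/n$ is an unbiased, asymptotically normal estimator, while the step (\ref{fisher}) made from it is not $\sqrt n$-consistent. Homogeneous samples are a special case of the scheme of \cite{L15}, so these models also limit any weakening of the smoothness conditions there.

{\bf 1.2.} We now describe the earlier work closest to this question.

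The estimator (\ref{fisher}) goes back to Fisher \cite{F}. Its asymptotic normality under smoothness conditions on the score is studied in \cite{LC56}, \cite{LS14} and \cite{L15}. The idea of using the additive or linear-fractional form of $\theta_n^*$ to relax such conditions is developed in \cite{L11}, \cite{L15} and \cite{L18}. For a preliminary estimator with error of order $n^{-1/2}$, the standard form of those conditions asks for a H\"older exponent greater than $1/2$.

Under minimal regularity one usually changes the procedure. Le Cam \cite{LC60} rounds $\theta_n^*$ to a grid of mesh $n^{-1/2}$; see also \cite[\S2.5]{BKRW} and \cite[\S5.7]{V}. Schick \cite{S} and Klaassen \cite{K} split the sample. If the procedure is left unchanged, one imposes a Donsker condition on the scores, as in \cite{VW}, or a leave-one-out stability condition, as in \cite[\S3.3]{L15} and \cite{CSA}. The paper \cite{CSA} also gives an example, based on a nearest neighbour estimator of a nuisance function, in which its stability rate cannot be relaxed. All these conditions restrict the estimating functions beyond mean-square continuity. We know of no earlier description of the moment estimators for which neither such a restriction nor rounding is needed.

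Our proofs borrow several ideas. The first alternative in the criterion is Prokhorov's condition \cite{P} for the central limit theorem in total variation. Sufficiency is the easier half of the criterion. It adapts a device from conditional limit theorems (see, for instance, \cite{DF}), in which a local bound for the sum of some observations controls the dependence between the other observations and the total. In the discrete case we use level sets of the characteristic function and their dual sets, as in Hal\'asz \cite{H} and Nguyen and Vu \cite{NV}, together with an elementary Tauberian argument of the type in \cite{HS}. In the singular case we measure translations by the total variation distance, in the spirit of Weil's converse to Haar's theorem \cite{W}.

{\bf 1.3.} The paper is arranged as follows. In \S2 we state the criterion for real $u$ (Theorem \ref{t1}) and the divergence result (Theorem \ref{t2}). The latter rests on a property of singular sums of independent, not necessarily identically distributed variables (Theorem \ref{t3}). Examples are given in \S3, and the vector versions of the three theorems in \S4. All proofs are collected in \S5.

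\section{Asymptotic behaviour of Fisher's estimator}

{\bf 2.1.} We use three conditions. The first describes the models.

$({\bf R})$. The parameter set $\Theta$ is an open subset of a Euclidean space. The laws $P_t$, $t\in\Theta$, have densities $f(t,x)$ with respect to a $\sigma$-finite measure, and $f(\cdot,x)$ is continuously differentiable for every $x$. The matrix $I(t)=\int\ell(t,x)\ell(t,x)^\top P_t(dx)$ is finite, nonsingular and continuous in $t$. Here $\ell=0$ where $f=0$.

The second fixes the true law of the observations and the moment function.

$({\bf M})$. $P$ is a probability law on a measurable space ${\cal X}$, and $u:{\cal X}\to\R$ is a measurable function with $\int u\,dP=0$ and $0<\int u^2dP<\infty$.

Centering $u$ is only a normalization. Put $Y_i=u(X_i)$, $S_n=Y_1+\ldots+Y_n$ and $\overline Y_n=S_n/n$. Unless another law is indicated, $\Pb$ and $\E$ refer to independent observations with law $P$. Let $\mu$ be the law of $Y_1$, and let $Q_n=\sup_x\Pb(S_n=x)$. A law is called discrete if it is carried by a countable set.

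$({\bf Q})$. Either some convolution power $\mu^{*k}$ has a nonzero absolutely continuous component, or $\mu$ is discrete and $\sup_n Q_n/Q_{2n}<\infty$.

Our counterexamples belong to a narrow class of models. A {\it moment family} is a family that satisfies $(R)$, has $0\in\Theta$, and obeys
$$
P_0=P,\qquad \tfrac12\le dP_t/dP\le2,\qquad \int u\,dP_t=t\quad\mbox{for all }t\in\Theta .
$$
In such a family the moment estimator $\overline Y_n$ is unbiased and asymptotically normal at every parameter value.

\begin{theor}\label{t1}
Let $(M)$ hold.

{\rm(a)} Suppose that $(Q)$ holds. Take any family satisfying $(R)$ with $P_\theta=P$, and any estimator $\theta_n^*$ that is a Borel function of $S_n$ and satisfies $\sqrt n(\theta_n^*-\theta)=O_p(1)$. Then $\theta_n^{**}$ is efficient at $\theta$.

{\rm(b)} Suppose that $(Q)$ fails. Then there is a moment family in which, for $\theta_n^*=\overline Y_n$ and $\theta=0$,
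$$
\lim_{K\to\infty}\limsup_{n\to\infty}\Pb\big(\sqrt n\,|\theta_n^{**}-\theta|>K\big)>0 .
$$
\end{theor}

Outside the discrete case the failure is much stronger.

\begin{theor}\label{t2}
Let $(M)$ hold. Suppose that $\mu$ is not discrete and that all its convolution powers are singular. Then there is a moment family in which, for $\theta_n^*=\overline Y_n$,
$$
|\theta_n^{**}|\to\infty\quad\mbox{in $P_\theta$-probability for every }\theta\in\Theta .
$$
\end{theor}

\begin{rem}
In the families we construct, $\ell(t,x)$ is continuous in $t$ both for every $x$ and in mean square. These properties therefore cannot replace the assumptions on the derivative of the estimating function in Theorem 4 of \cite{L15}, even when the preliminary estimator is a sample mean. Since $(R)$ holds, Le Cam's rounding of $\overline Y_n$ restores efficiency in the same families. In Theorem \ref{t2}, then, rounding changes a divergent estimator into an efficient one. \hfill$\square$
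\end{rem}

\begin{rem}
The criterion concerns all regular families through a given law. When $(Q)$ fails, Fisher's estimator is still efficient in the smoother families covered by \cite{L15}. For discrete $\mu$ we prove failure at one parameter value and along a subsequence of sample sizes. We do not claim a criterion for nonidentically distributed samples. \hfill$\square$
\end{rem}

{\bf 2.2.} In this subsection $Y_1,\ldots,Y_n$ are arbitrary independent random variables with laws $\mu_1,\ldots,\mu_n$, and $S$ is their sum. By the Lebesgue decomposition and Fubini's theorem, there is a Borel set $N_i$ such that
\begin{equation}\label{null}
\mu_i\{y:(s,y)\in N_i\}=0\quad\mbox{for every }s,
\end{equation}
and the law of $(S,Y_i)$, restricted to the complement of $N_i$, is absolutely continuous with respect to the product of the laws of $S$ and $Y_i$. Fix such sets. We say that $Y_i$ is {\it confined} when $(S,Y_i)\in N_i$. On this event the summand lies in a $\mu_i$-null set determined by the sum.

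\begin{theor}\label{t3}
The measure $\Pb(S\in\cdot\,,\ \mbox{no summand is confined})$ has no singular continuous component. In particular, if $S$ has a singular continuous law, then almost surely at least one summand is confined.
\end{theor}

\begin{rem}
It follows that, if the law of $S$ has a nonzero singular continuous component, then the mutual information between $S$ and some $Y_i$ is infinite. The theorem also explains Theorem \ref{t2}. The score at $t$ can be made very large near a null set depending on $t$, at almost no cost in Fisher information. When $t=\overline Y_n$, one of the observations falls into that set. \hfill$\square$
\end{rem}

\section{Applications to particular moment estimators}

In the examples we omit the centering of $u$, which does not affect $(Q)$.

\begin{ex}
Let $P$ be a Poisson law. For $u(x)=x$ we have $Q_n\asymp n^{-1/2}$, so $(Q)$ holds.

For $u(x)=\ln(1+x)$ it fails. Fix distinct primes $p_1,\ldots,p_r$, and condition on the indices and values of the observations outside $\{0,p_1-1,\ldots,p_r-1\}$. Except on an event of exponentially small probability, at least $cn$ observations remain, where $c=c(r)>0$. By unique factorization, $S_n$ determines their multinomial frequencies. Hence $Q_n=O(n^{-r/2})$ for every $r$, whereas $(Q)$ would give a polynomial lower bound for $Q_n$.

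Thus a step from a $\sqrt n$-consistent function of the sample mean is efficient in every regular family through a Poisson law. A step from the logarithmic moment estimator need not be $\sqrt n$-consistent. \hfill$\square$
\end{ex}

\begin{ex}
The observations themselves need not have a singular law. Let $P$ be uniform on $[0,1]$. Let $\mu$ be the law of $\sum_{j\ge1}2^{-j}\xi_j$, where the $\xi_j$ are independent Bernoulli variables with parameter $1/3$, and let $u$ be the quantile function of $\mu$. It is continuous and strictly increasing.

At all the points $2^{k+1}\pi$, $k\ge0$, the characteristic function of $\mu$ takes the same nonzero value $\prod_{j\ge1}(\frac23+\frac13e^{2\pi i2^{-j}})$. So no power of $\mu$ is absolutely continuous. Each power is the law of a convergent series of independent discrete variables and is therefore of pure type \cite{JW}. Thus all powers are singular. Theorem \ref{t2} gives a regular family of Lebesgue densities on $[0,1]$, all between $1/2$ and $2$, in which Fisher's estimator diverges everywhere. \hfill$\square$
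\end{ex}

\section{Extension to several moments}

Now let $u$ take values in $\R^m$. Condition $(M)$ will mean that $Y_1$ has mean zero and a finite nonsingular covariance matrix. Moment families have $\Theta\subset\R^m$.

A finite measure is {\it flat along} a linear subspace $L$ if it is absolutely continuous with respect to Lebesgue measure on a translate of $L$. Point masses are flat along $\{0\}$. Call $L$ {\it admissible} if some $\mu^{*k}$, $k\ge0$, is bounded below by a nonzero measure that is flat along $L$. The convolution of measures flat along $L$ and $L'$ is flat along $L+L'$. Hence there is a largest admissible subspace, which we denote by $V$.

Let $\pi$ be the orthogonal projection onto $V^\perp$, put $Z_i=\pi Y_i$, and let $\nu$ be the law of $Z_1$. From now on
$$
Q_n=\sup_x\Pb(S_n\in x+V).
$$
This sequence is nonincreasing. The two alternatives in $(Q)$ become a single condition.

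$({\bf Q}')$. There is a constant $C$ such that $0<Q_n\le CQ_{2n}$ for all $n$.

Condition $(Q')$ forces $\nu$ to be discrete. Indeed, if $a$ is the total mass of the atoms of $\nu$, then $Q_n\le a^n$, while $(Q')$ gives $Q_{2^j}\ge C^{-j}Q_1>0$.

\begin{theor}\label{t4}
Let $(M)$ hold in $\R^m$.

{\rm(a)} If $(Q')$ holds, so does the conclusion of Theorem {\rm\ref{t1}(a)}.

{\rm(b)} If $(Q')$ fails, the conclusion of Theorem {\rm\ref{t1}(b)} holds.

{\rm(c)} If $\nu$ is not discrete, the conclusion of Theorem {\rm\ref{t2}} holds.
\end{theor}

\begin{theor}\label{t5}
For any independent random vectors $Y_1,\ldots,Y_n$ in $\R^m$ with sum $S$, the measure $\Pb(S\in\cdot\,,\ \mbox{no summand is confined})$ is a sum of at most countably many flat measures.
\end{theor}

For $m=1$ we have $V=\R$ if some power of $\mu$ has an absolutely continuous component, and $V=\{0\}$ otherwise. So Theorems \ref{t1}--\ref{t3} are the case $m=1$ of Theorems \ref{t4} and \ref{t5}.

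\begin{ex}
Let $X_1$ have a Lebesgue density and a finite moment of order $2m$, and take $u(x)=(x,\ldots,x^m)$. The Jacobian of the first $m$ power sums of $m$ variables is a multiple of the Vandermonde determinant. Hence $\mu^{*m}$ is absolutely continuous, $V=\R^m$, and $(Q')$ holds.

An intermediate $V$ occurs for censored data. Take $u=(\min(T,T'),{\bf 1}\{T\le T'\})$ with independent exponential $T$ and $T'$. Then $V$ is the first coordinate axis and $Q_n\asymp n^{-1/2}$, so $(Q')$ holds again. \hfill$\square$
\end{ex}

\section{Proofs}

We write $\|\cdot\|$ for the total variation norm, which equals one for a probability measure, and $\|\cdot\|_2$ for an $L_2$ norm. Positive constants $c$ and $C$ may change from line to line.

{\bf 5.1.} {\it Proof of Theorem {\rm\ref{t5}}.}
Let $\rho_0$ be the law of $S$. Among countable unions of Borel sets on each of which $\rho_0$ is flat, choose one of maximal measure, and let $F$ be its complement. Then $\rho_0|_F$ is singular to every flat measure. It suffices to show that the event
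$$
{\cal E}=\{S\in F,\ \mbox{no summand is confined}\}
$$
has probability zero. Suppose it does not, and put $\eta=(32n)^{-2}$.

By martingale convergence along dyadic partitions, there is an event $\{Y_1\in U_1,\ldots,Y_n\in U_n\}$ of positive probability, conditionally on which ${\cal E}$ has probability greater than $1-\eta$. Under this conditional measure the $Y_i$ are still independent. Denote their laws by $\mu_i'$, the law of $S$ by $\rho$, and the law of $S-Y_i$ by $\rho_i$. Then $\rho\ll\rho_0$ and $\rho(F)>1-\eta$. Put
$$
D(z)=\tfrac12\|\rho*\delta_z-\rho\|,\qquad B_a=\{z\in\R^m:D(z)\le a\}.
$$
The function $D$ is even, subadditive and lower semicontinuous. Thus the sets $B_a$ are closed and symmetric, and $B_a+B_b\subset B_{a+b}$.

{\it Step 1. There is a finite set $T$ with}
\begin{equation}\label{cover}
\rho(T+B_{1/16})\ge15/16 .
\end{equation}
Under the conditional measure, the law of $(S,Y_i)$ restricted to the complement of $N_i$ has mass greater than $1-\eta$. It has a density $r_i(s,y)$ with respect to $\rho_0\otimes\mu_i'$. For $\mu_i'$-almost every $y$, the measure $\rho_i*\delta_y-r_i(\cdot,y)\rho_0$ is nonnegative. Its mass has mean less than $\eta$, so this mass is at most $\sqrt\eta$ on a set of $y$ of $\mu_i'$-measure greater than $1-\sqrt\eta$.

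Since $L_1(\rho_0)$ is separable, this set of $y$ splits into countably many parts, on each of which $r_i(\cdot,y)$ stays in an $L_1$-ball of radius $\sqrt\eta$. For $y,y'$ in the same part,
$$
D(y-y')\le\tfrac12\|\rho_i*\delta_y-\rho_i*\delta_{y'}\|\le2\sqrt\eta=\frac1{16n},
$$
where the first inequality uses $\rho=\rho_i*\mu_i'$. Hence there is a finite set $T_i$ with $\mu_i'(T_i+B_{1/(16n)})\ge1-1/(16n)$. Now (\ref{cover}) holds with $T=T_1+\ldots+T_n$.

{\it Step 2. Near the origin, $B_{1/4}$ coincides with a linear subspace.}
If $z\in B_{1/2}$, the translate of $T+B_{1/16}$ by $z$ has $\rho$-measure at least $7/16$. By (\ref{cover}) it meets $T+B_{1/16}$. Therefore
$$
B_{1/2}\subset T-T+B_{1/8}.
$$
The right side is a finite union of closed translates of $B_{1/8}$. Those that contain the origin lie in $B_{1/4}$, and the others miss some ball $\{|z|\le r\}$, $r>0$. Consequently the closed symmetric set $H=B_{1/4}\cap\{|z|\le r\}$ has the property
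\begin{equation}\label{local}
z,z'\in H,\quad|z+z'|\le r\quad\Longrightarrow\quad z+z'\in H .
\end{equation}

We now follow the classical argument for closed subgroups of $\R^m$. Let $L$ be the set of $z$ such that $sz\in H$ for all sufficiently small $|s|$. By (\ref{local}), $L$ is a linear subspace and $L\cap\{|z|\le r\}\subset H$. Suppose that $z_j\in H\setminus L$ and $z_j\to0$. Subtracting the projections onto $L$, we may assume $z_j\perp L$. Pass to a subsequence along which $z_j/|z_j|\to z$. All integer multiples of $z_j$ of length at most $r$ belong to $H$, so $sz\in H$ for $|s|<r$. The unit vector $z$ then lies in both $L$ and $L^\perp$, which is impossible. Hence $B_{1/4}$ and $L$ coincide in some ball $\{|z|\le r'\}$, $r'>0$.

{\it Step 3.} Two points of $B_{1/16}$ at distance at most $r'$ differ by an element of $L$. By (\ref{cover}) there is therefore a countable union $\Sigma$ of translates of $L$ with $\rho(\Sigma)\ge15/16$. Let $\omega$ be the uniform law on $L\cap\{|z|\le r'\}$; it is $\delta_0$ if $L=\{0\}$.

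The restriction of $\rho*\omega$ to $\Sigma$ is a countable sum of flat measures, so it is singular to $\rho|_F$. This gives
$$
\tfrac12\|\rho*\omega-\rho\|\ge\rho(F\cap\Sigma)>7/8 .
$$
But $\omega$ is carried by $B_{1/4}$, so the left side is at most $1/4$. This is a contradiction. \hfill$\square$

{\bf 5.2.} In this subsection $\nu$ is discrete. Let $G\subset V^\perp$ be the countable group generated by its atoms, with the discrete topology. Let $\widehat G$ be the compact group of its characters, and $d\chi$ the Haar probability measure on $\widehat G$. Put
$$
\varphi(\chi)=\E\chi(Z_1),\quad w(\chi)=1-|\varphi(\chi)|^2,\quad
\Gamma_r=\{\chi:w(\chi)<r^2\},\quad v(r)=\int_{\Gamma_r}d\chi .
$$
Thus $w(\chi)$ is the variance of $\chi(Z_1)$. For $r>0$ the set $\Gamma_r$ is open, nonempty and invariant under conjugation; in particular $v(r)>0$. If $S_n'$ is an independent copy of $S_n$, Fourier inversion gives
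\begin{equation}\label{UQ}
U_n:=\Pb(\pi S_n=\pi S_n')=\int(1-w)^n\,d\chi,\qquad Q_{2n}\le U_n\le Q_n .
\end{equation}

\begin{lem}\label{l1}
Suppose that $(Q')$ holds. For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and sets $G_n\subset G$ of at most $C_\varepsilon/Q_n$ points such that $\Pb(\pi S_n\in G_n)\ge1-\varepsilon$.
\end{lem}

{\it Proof.} Let $C$ be the constant in $(Q')$. By (\ref{UQ}), $U_N\le C^2U_{2N}$ for all $N$. Splitting the integral in (\ref{UQ}) according to whether $\chi\in\Gamma_r$, we get
$$
U_{2N}\le v(r)+e^{-Nr^2}U_N\le v(r)+C^2e^{-Nr^2}U_{2N}.
$$
Take $r^2=\varepsilon/(2n)$ and $N=2^jn$, where $j$ is so large that $C^2\exp(-2^{j-1}\varepsilon)\le1/2$. Then
$$
v(r)\ge U_{2N}/2\ge Q_{4N}/2\ge Q_n/(2C^{j+2}).
$$

The function $\Phi(z)=v(r)^{-1}\int_{\Gamma_r}\chi(z)\,d\chi$ is real and at most one. By Parseval's identity $\sum_z\Phi(z)^2=1/v(r)$, so $\{\Phi\ge1/2\}$ has at most $4/v(r)$ points. Moreover,
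$$
\E\Phi(\pi S_n-\pi S_n')=v(r)^{-1}\int_{\Gamma_r}(1-w)^nd\chi\ge1-\varepsilon/2 .
$$
Hence $\Phi(\pi S_n-\pi S_n')\ge1/2$ with probability at least $1-\varepsilon$. Fixing a suitable value of $\pi S_n'$, we obtain $G_n$ as a translate of $\{\Phi\ge1/2\}$. \hfill$\square$

The next lemma is the lower bound for discrete laws.

\begin{lem}\label{l2}
Suppose that $\nu$ is discrete and $(Q')$ fails. For every integer $J\ge1$ there are arbitrarily large $n$ for which the following holds. There is a bounded real function $g(s,z)$ on $\R^m\times G$, with a bounded gradient in $s$ that is continuous in $s$, such that
$$
\E g(s,Z_1)=0,\qquad \E g^2(s,Z_1)\le1\qquad\mbox{for all }s,
$$
$$
\Pb\Big(\Big|\sum_{i=1}^ng(S_n,Z_i)\Big|\ge c_0\sqrt{Jn}\Big)\ge c_0 .
$$
Here $c_0>0$ is an absolute constant.
\end{lem}

{\it Proof.} We first show that
\begin{equation}\label{nodoub}
\limsup_{r\to0}v(2r)/v(r)=\infty .
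\end{equation}
Otherwise $v(2r)\le Cv(r)$ for all $r>0$. With $r=1/(2\sqrt n)$ we would have
$$
U_n\le v(r)+\sum_{j\ge0}e^{-4^j/4}v(2^{j+1}r)\le C'v(r),\qquad
U_{4n}\ge(1-r^2)^{4n}v(r)\ge v(r)/4 .
$$
By (\ref{UQ}), $Q_{2n}\le4C'Q_{4n}$ for all $n$. Since $Q_n$ is positive and nonincreasing, this implies $(Q')$. So (\ref{nodoub}) holds.

Choose an arbitrarily small $r<1/4$ with $v(2r)>31^{2J}v(r)$. For $\chi\in\Gamma_{2r}$ put $e_\chi=\chi/\varphi(\chi)-1$. This is a centered element of the complex space $L_2(\nu)$, and $\|e_\chi\|_2<3r$. For $\chi,\chi'\in\Gamma_{2r}$,
\begin{equation}\label{dist}
w(\chi\overline{\chi'})\le\E\Big|\chi(Z_1)\overline{\chi'(Z_1)}-\frac{\varphi(\chi)}{\varphi(\chi')}\Big|^2
=|\varphi(\chi)|^2\|e_\chi-e_{\chi'}\|_2^2\le\|e_\chi-e_{\chi'}\|_2^2 .
\end{equation}

No complex subspace of dimension less than $J$ lies within distance $r/4$ of all the $e_\chi$. Indeed, a ball of radius $3r$ in such a subspace is covered by $31^{2J}$ balls of radius $r/5$. The set $\Gamma_{2r}$ would then split into at most $31^{2J}$ parts, in each of which $\|e_\chi-e_{\chi'}\|_2\le r/2+2r/5<r$. By (\ref{dist}), each part would lie in a translate of $\Gamma_r$, contrary to the choice of $r$.

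We can therefore choose $\chi_1,\ldots,\chi_J\in\Gamma_{2r}$ successively so that each $e_{\chi_j}$ is at distance greater than $r/4$ from the span of its predecessors. At each stage this is an open condition on $\chi_j$. The characters $z\mapsto e^{i\langle\xi,z\rangle}$, $\xi\in V^\perp$, form a subgroup of $\widehat G$ that separates the points of $G$ and hence is dense. So we may take $\chi_j(z)=e^{i\langle\xi_j,z\rangle}$ with $\xi_j\in V^\perp$. Gram--Schmidt orthogonalization gives bounded, centered, orthonormal functions $h_1,\ldots,h_J$ with $\int h_j\overline{e_{\chi_j}}\,d\nu>r/4$.

Put $n=\lceil r^{-2}\rceil$, $\varphi_j=\varphi(\chi_j)$, and
$$
g(s,z)=\frac1{\sqrt J}\,{\rm Re}\sum_{j=1}^J\Big(\frac{\varphi_j}{|\varphi_j|}\Big)^ne^{-i\langle\xi_j,s\rangle}h_j(z).
$$
This function has the required smoothness, mean and variance. Let $W=\sum_{k=1}^ng(S_n,Z_k)$. By independence,
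$$
\E\, e^{-i\langle\xi_j,S_n\rangle}h_j(Z_k)=\overline{\varphi_j}^{\,n}\int h_j\overline{e_{\chi_j}}\,d\nu .
$$
Also $|\varphi_j|^n\ge(1-4r^2)^{n/2}\ge e^{-8}$. It follows that
$$
\E W\ge e^{-8}\sqrt J\,nr/4\ge e^{-8}\sqrt{Jn}/4 .
$$
On the other hand,
$$
\|W\|_2\le\frac1{\sqrt J}\sum_{j=1}^J\Big\|\sum_{k=1}^nh_j(Z_k)\Big\|_2=\sqrt{Jn}.
$$
The Paley--Zygmund inequality, applied to $|W|$, finishes the proof. \hfill$\square$

{\bf 5.3.} {\it Proof of Theorem {\rm\ref{t4}(a)}.}
We use the following consequence of $(R)$, taken from \cite[Propositions 2.1.1 and 2.1.2]{BKRW}. For all $K,\delta>0$,
\begin{equation}\label{lin}
\sup_{\sqrt n|t-\theta|\le K}\Pb\Big(\Big|\sum_{i=1}^n\big[\ell(t,X_i)-\ell(\theta,X_i)+I(\theta)(t-\theta)\big]\Big|>\delta\sqrt n\Big)\to0 .
\end{equation}
The supremum is outside the probability, and our task is to justify the substitution $t=\theta_n^*$.

Under $(Q')$ the law $\nu$ is discrete, so $\mu$ is carried by the group $V+G$. Let $\mathfrak m$ be the product of Lebesgue measure on $V$ and counting measure on $G$, and let $d=\dim V$. We claim that
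\begin{equation}\label{dom}
\mu^{*n}\le Cn^{-d/2}Q_n\,\mathfrak m+\alpha_n,\qquad \alpha_n\ge0,\quad\|\alpha_n\|\to0 .
\end{equation}
For $d=0$ this is the definition of $Q_n$.

Let $d>0$. Some power of $\mu$ is bounded below by a nonzero measure with a bounded density on a translate of $V$. The convolution square of that measure has a continuous density. Hence $\mu^{*k}=p\omega+(1-p)\omega'$ for some $k$ and $p\in(0,1)$, where $\omega$ is the uniform law on a cube in a translate of $V$ and $\omega'$ is a probability measure. Put $l=\lfloor n/(2k)\rfloor$ and expand
$$
\mu^{*n}=\mu^{*(n-kl)}*\big(p\omega+(1-p)\omega'\big)^{*l}.
$$
The terms containing $\omega^{*j}$ with $j\le pl/2$ have total mass tending to zero; they form $\alpha_n$. In each remaining term, $\omega^{*j}$ is carried by one translate of $V$ and has density at most $Cn^{-d/2}$ there. Thus
$$
\mu^{*(n-kl)}*\omega^{*j}\le Cn^{-d/2}Q_{n-kl}\,\mathfrak m .
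$$
Convolution with $\omega'$ preserves this bound, and $Q_{n-kl}\le CQ_n$. This proves (\ref{dom}).

Write $\theta_n^*=\phi_n(S_n)$ and fix $\varepsilon>0$. Take $G_n$ from Lemma \ref{l1} and put
$$
E_n=\{s\in V+G_n:\ |s|\le K\sqrt n,\ \sqrt n|\phi_n(s)-\theta|\le K\}.
$$
For a large fixed $K$ and all large $n$, we have $\Pb(S_n\in E_n)\ge1-2\varepsilon$. Also $\mathfrak m(E_n)\le C_{\varepsilon,K}\,n^{d/2}/Q_n$.

Split $\{1,\ldots,n\}$ into two sets whose sizes differ by at most one, and let $A$ be either of them. Let $W_A(t)$ be the sum in (\ref{lin}) taken over $i\in A$ only. Given $(X_i)_{i\in A}$, the law of $S_n$ is a translate of $\mu^{*(n-|A|)}$ by an element of $V+G$. Using (\ref{dom}), $(Q')$ and Fubini's theorem, we obtain
$$
\Pb\big(|W_A(\theta_n^*)|>\delta\sqrt n,\ S_n\in E_n\big)
\le o(1)+\frac{CQ_n}{n^{d/2}}\int_{E_n}\Pb\big(|W_A(\phi_n(s))|>\delta\sqrt n\big)\,\mathfrak m(ds).
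$$
The right side tends to zero by (\ref{lin}) for the sample size $|A|$. Since $\varepsilon$ is arbitrary, adding the two halves gives
$$
\sum_{i=1}^n\ell(\theta_n^*,X_i)=\sum_{i=1}^n\ell(\theta,X_i)-nI(\theta)(\theta_n^*-\theta)+o_p(\sqrt n).
$$
Substitute this in (\ref{fisher}). The continuity of $I$ and the relation $\sqrt n(\theta_n^*-\theta)=O_p(1)$ yield (\ref{eff}). \hfill$\square$

{\bf 5.4.} It remains to construct the counterexamples. We define densities $f(t,y)$ with respect to $\mu$. The corresponding family on ${\cal X}$ has $P$-densities $f(t,u(x))$. Gradients are taken in $t$, the first coordinate of $t$ is $t_1$, the corresponding derivative is $\partial_1$, and ${\bf e}$ is the first basis vector.

Choose a bounded Borel function $\psi:\R^m\to\R^m$ such that $\int\psi\,d\mu=0$ and $\int\psi(y)y^\top\mu(dy)$ is the identity matrix. One obtains it by truncating $y$ at a high level, centering, and multiplying by a matrix. Put
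$$
f_0(t,y)=1+\langle t,\psi(y)\rangle,\qquad
\Pi q=q-\int q\,d\mu-\Big\langle\int y\,q(y)\,\mu(dy),\,\psi\Big\rangle .
$$

\begin{lem}\label{l3}
There are $\kappa\in(0,1]$ and an open ball $\Theta$ centered at zero with the following property. Let $q(t,y)$ be a Borel function, continuously differentiable in $t$ for every $y$, with $q(0,\cdot)=0$ and $|q|\le\kappa$. Suppose that $t\mapsto\nabla q(t,\cdot)$ is bounded and continuous as a map into $L_2(\mu)$. Then
$$
f(t,\cdot)=f_0(t,\cdot)+\Pi q(t,\cdot),\qquad t\in\Theta,
$$
defines a moment family, and $\nabla f-\nabla q$ is bounded. If $\theta_n^*=\overline Y_n\in\Theta$, then
\begin{equation}\label{step}
|\theta_n^{**}-\overline Y_n|\ge\frac cn\Big|\sum_{i=1}^n\partial_1\ln f(\overline Y_n,Y_i)\Big| .
\end{equation}
\end{lem}

{\it Proof.} The operator $\Pi$ is bounded in the supremum norm and in $L_2(\mu)$. Its range is orthogonal to the constants and to the coordinates of $y$. So for small $\kappa$ and $\Theta$, the function $f(t,\cdot)$ is a probability density with values in $[1/2,2]$ and mean $t$, and $f(0,\cdot)=1$.

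Integration along segments and Fubini's theorem show that $\int q\,d\mu$ and $\int yq\,d\mu$ may be differentiated in $t$ under the integral sign, with bounded continuous derivatives. Hence $f(\cdot,y)$ is continuously differentiable, $\nabla f-\nabla q$ is bounded, and $t\mapsto\nabla f(t,\cdot)$ is bounded and continuous in $L_2(\mu)$. Since $1/f$ is bounded and continuous in $t$, the matrix $I(t)$ is bounded and continuous. It is nonsingular because $\int y\,(\nabla f)^\top d\mu$ is the identity matrix. Its boundedness gives (\ref{step}). \hfill$\square$

{\it Proof of Theorem {\rm\ref{t4}(b)} for discrete $\nu$.}
For $j=1,2,\ldots$ take $n_j$ and $g_j$ from Lemma \ref{l2} with $J=j^4$ and $n_{j+1}>(4n_j)^4$. Regard $g_j$ as a function of $(s,y)$, equal to $g_j(s,\pi y)$ when $\pi y$ is an atom of $\nu$ and to zero otherwise.

Let $\zeta_j:\R^m\to[0,1]$ be a smooth function equal to one for $n_j^{-1}\le|t|\le n_j^{-1/4}$ and supported in $n_j^{-1}/2\le|t|\le2n_j^{-1/4}$. These supports are disjoint and accumulate only at zero. By the central limit theorem, $\Pb(\zeta_j(\overline Y_{n_j})=1)\to1$. Put
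$$
q_j(t,y)=\frac{\zeta_j(t)}{j}\,f_0(t,y)\,g_j(n_jt,y)\,\frac{\sin(\lambda_jt_1+\tau_j)}{\lambda_j},
\qquad a_j(t)=\frac{\zeta_j(t)}j\cos(\lambda_jt_1+\tau_j).
$$
Choose $\lambda_j$ so large that, for all $\tau_j$, $t$ and $y$,
\begin{equation}\label{osc}
|q_j|+\big|\nabla q_j-a_j(t)f_0(t,y)g_j(n_jt,y){\bf e}\big|\le\frac{\kappa}{n_j(1+\sup|g_j|)} .
\end{equation}
Then choose $\tau_j$ so that $|\cos(\lambda_jt_1+\tau_j)|\ge1/\sqrt2$ at $t=\overline Y_{n_j}$ on a part of the event in Lemma \ref{l2} of probability at least $c_0/2$. One of any two phases a quarter period apart has this property.

Let $q=\sum_jq_j$. By (\ref{osc}), $\sup_t\|\nabla q_j(t,\cdot)\|_2\to0$. If $\pi y$ is an atom, then $|g_j(s,y)|\le\nu\{\pi y\}^{-1/2}$. So we also have $\sup_t|\nabla q_j(t,y)|\to0$ for every $y$. Thus $q$ is continuous at $t=0$, and its gradient tends to zero there both pointwise and in $L_2(\mu)$. Away from zero the sum is locally finite. Hence Lemma \ref{l3} applies.

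For all $t$ in the support of $\zeta_j$, we have $\int f_0g_j\,d\mu=O(|t|)$ and $\int yf_0g_j\,d\mu=O(1)$. Together with (\ref{osc}), this gives for such $t\in\Theta$, uniformly in $j$ and $y$,
$$
\partial_1\ln f(t,y)=a_j(t)g_j(n_jt,y)+\langle k_j(t),\psi(y)\rangle+O(|t|+n_j^{-1}),
$$
where the vectors $k_j(t)={\bf e}-a_j(t)\int yf_0g_j\,d\mu$ are uniformly bounded.

Take $n=n_j$ and $t=\overline Y_n$, and sum over the observations. Both $\sum_i\psi(Y_i)$ and $n\overline Y_n$ are $O_p(\sqrt n)$, so
$$
\sum_{i=1}^n\partial_1\ln f(\overline Y_n,Y_i)=a_j(\overline Y_n)\sum_{i=1}^ng_j(S_n,Y_i)+O_p(\sqrt n).
$$
With probability at least $c_0/2-o(1)$, the first term on the right has absolute value at least $c_0j\sqrt{n/2}$. The assertion follows from (\ref{step}). \hfill$\square$

If $\nu$ is not discrete, part (b) follows from part (c), which we prove next. For each $n$ the pairs $(S_n,Y_i)$ have a common law, so one set $N^{(n)}$ serves as $N_i$ for all $i\le n$. Let ${\cal M}$ be the class of probability laws $\mu'$ with $\mu/2\le\mu'\le2\mu$. We write $\Pb'$ for probabilities computed for independent $Y_i$ with law $\mu'$.

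The following lemma places a confined observation in a shrinking set. This will give differentiability of the density in $t$ for every $y$.

\begin{lem}\label{l4}
Suppose that $\nu$ is not discrete. There are Borel sets $A_1\supset A_2\supset\ldots$ with empty intersection such that, for every $\mu'\in{\cal M}$,
$$
\Pb'\big(Y_i\in A_n\mbox{ and }(S_n,Y_i)\in N^{(n)}\mbox{ for some }i\le n\big)\to1 .
$$
\end{lem}

{\it Proof.} By Theorem \ref{t5} and the maximality of $V$, on the event that no summand is confined, $\pi S_n$ lies almost surely in a fixed countable set. By Fubini's theorem, the probability that $\pi S_n$ lies in this set while some $Z_i$ is not an atom of $\nu$ is zero. Null events are the same for $\mu$ and $\mu'$. Hence, if $a<1$ is the total mass of the atoms of $\nu$,
\begin{equation}\label{some}
\Pb'(\mbox{no summand is confined})\le\big((1+a)/2\big)^n\to0 .
\end{equation}

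Let $\beta_k(y,\mu')$ be the mass of the part of $\mu'^{*k}*\delta_y$ that is singular to $\mu^{*(k+1)}$. For $\mu$-almost every $y$, the section $\{s:(s,y)\in N^{(k+1)}\}$ is $\mu^{*(k+1)}$-null, and off this section $\mu^{*k}*\delta_y\ll\mu^{*(k+1)}$. So, outside a Borel $\mu$-null set of $y$ that does not depend on $k$ or $\mu'$,
\begin{equation}\label{beta}
\beta_k(y,\mu')=\Pb'\big((S_k+y,y)\in N^{(k+1)}\big).
\end{equation}
We discard this null set.

If $\alpha*\delta_y\ll\mu^{*(k+1)}$, then $\alpha*\delta_y*\mu'^{*l}\ll\mu^{*(k+l+1)}$. Split each of $\mu'^{*k}$ and $\mu'^{*l}$ according to the Lebesgue decomposition of its translate by $y$. Only the convolution of the two singular parts can contribute to $\beta_{k+l}$. Using also $\mu'^{*k}\ge2^{-k}\mu^{*k}$, we get
$$
\beta_{k+l}(y,\mu')\le\beta_k(y,\mu')\beta_l(y,\mu'),\qquad
1-\beta_k(y,\mu')\ge2^{-k}\big(1-\beta_k(y,\mu)\big).
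$$
Consequently
\begin{equation}\label{decay}
\beta_n(y,\mu')\le e^{1-n\gamma(y)},\qquad\mbox{where}\quad
\gamma(y)=\sup_{k\ge1}\frac{1-\beta_k(y,\mu)}{k2^k}.
\end{equation}

Suppose first that $\mu\{\gamma=0\}=0$, and put $A_n=\{0<\gamma\le n^{-1/2}\}$. By (\ref{beta}) and (\ref{decay}), the $\Pb'$-probability that some summand outside $A_n$ is confined is at most $n\exp(1-(n-1)/\sqrt n)$, which tends to zero. Together with (\ref{some}), this proves the lemma.

Suppose now that $B=\{\gamma=0\}$ has positive measure. It contains no atom of $\mu$, because $\beta_k(y,\mu)=0$ at an atom $y$. So there are decreasing Borel sets $A_n\subset B$ with $\mu(A_n)=\mu(B)/\sqrt n$ and empty intersection. With $\Pb'$-probability tending to one, some $Y_i$ falls in $A_n$. By (\ref{beta}), for $n\ge2$ every summand that falls in $B$ is confined almost surely, under $\mu$ and hence under $\mu'$. \hfill$\square$

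{\it Proof of Theorem {\rm\ref{t4}(c)}.}
By inner regularity, choose a compact set $K_n\subset\{(t,y):(nt,y)\in N^{(n)}\}$ such that
$$
\Pb\big((S_n,Y_1)\in N^{(n)},\ (\overline Y_n,Y_1)\notin K_n\big)\le4^{-n}.
$$
For events determined by $n$ observations, $\Pb'\le2^n\Pb$. So Lemma \ref{l4} gives, for every $\mu'\in{\cal M}$,
\begin{equation}\label{hit}
\Pb'\big(Y_i\in A_n\mbox{ and }(\overline Y_n,Y_i)\in K_n\mbox{ for some }i\le n\big)\to1 .
\end{equation}

Let $K_n^\varepsilon$ be the closed $\varepsilon$-neighbourhood of $K_n$. Then
\begin{equation}\label{thin}
\sup_t\mu\{y:(t,y)\in K_n^\varepsilon\}\to0\quad\mbox{as }\varepsilon\to0 .
\end{equation}
Otherwise there would be $\varepsilon_j\to0$ and points $t^{(j)}\to t$ whose sections all have measure at least $c>0$. A point $y$ that lies in infinitely many of these sections satisfies $(t,y)\in K_n$. The section of $K_n$ at $t$ would then have measure at least $c$, contrary to (\ref{null}).

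Let $\sigma_n$ be a smooth function of period one such that $\sigma_n'=1$ outside a part of the period of length $8^{-n}$. We define successively, for $n=1,2,\ldots$,
$$
q_n(t,y)={\bf 1}_{A_n}(y)\,b_n(t,y)\,\frac{\sigma_n(\lambda_nt_1+\tau_n)}{\lambda_n},
\qquad s_n(t)=\sigma_n'(\lambda_nt_1+\tau_n).
$$
The choices are made in the following order.
\begin{enumerate}
\item Put $H_n=n^2\big(1+\sum_{k<n}\sup|\nabla q_k|\big)$.
\item Using (\ref{thin}), choose a smooth compactly supported $b_n$ with $0\le b_n\le H_n$, with $b_n=H_n$ on $K_n$, and with
$$
\sup|\sigma_n'|\cdot\sup_t\|b_n(t,\cdot)\|_2\le2^{-n}.
$$
\item Choose $\lambda_n$ so large that, for all $\tau_n$, $t$ and $y$,
$$
|q_n|+\big|\nabla q_n-{\bf 1}_{A_n}b_ns_n{\bf e}\big|\le\kappa2^{-n-1}.
$$
\item By averaging over $\tau_n\in[0,1]$, choose $\tau_n$ such that
$$
\sum_{k\le n}\Pb\big(s_n(\overline Y_k)\ne1\big)\le n8^{-n}.
$$
\end{enumerate}

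Put $q(t,y)=\sum_n\big(q_n(t,y)-q_n(0,y)\big)$. Each $y$ belongs to finitely many $A_n$, so $q(\cdot,y)$ is smooth. We have $|q|\le\kappa$, and the series of gradients converges in $L_2(\mu)$ uniformly in $t$. Thus Lemma \ref{l3} yields a moment family.

Fix any $\theta\in\Theta$, and let $\mu'\in{\cal M}$ be the law of $Y_1$ under $P_\theta$. By the fourth choice,
$$
\Pb'\big(s_k(\overline Y_n)\ne1\mbox{ for some }k\ge n\big)\le2^n\sum_{k\ge n}k8^{-k}\to0 .
$$
Outside this event, the first three choices give, for every $y$,
$$
\partial_1q(\overline Y_n,y)\ge{\bf 1}_{A_n}(y)\,b_n(\overline Y_n,y)-H_n/n^2 .
$$
Recall that $\nabla f-\nabla q$ is bounded, $1/2\le f\le2$, and $H_n\ge n^2$. By (\ref{hit}), with $\Pb'$-probability tending to one we have $\overline Y_n\in\Theta$ and
$$
\sum_{i=1}^n\partial_1\ln f(\overline Y_n,Y_i)\ge\frac{H_n}2-\frac{CH_n}n\ge\frac{n^2}4 .
$$
By (\ref{step}), $|\theta_n^{**}-\overline Y_n|\ge cn$ with probability tending to one. Since $\overline Y_n\to\theta$ in probability, the theorem is proved. \hfill$\square$

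\end{document}
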